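\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ep}{\varepsilon}
\newcommand{\etv}{\varepsilon_{\mathrm{TV}}}
\newcommand{\echi}{\varepsilon_\chi}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\ppr}{p_{\mathrm{prior}}}

\title{Convergence for score-based sampling from a Gaussian kernel bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Lu and Tan proved that Langevin Monte Carlo, given a warm start and a score
estimate accurate in $L^2(p)$, samples in polynomial time from any smooth density
$p$ satisfying a log-Sobolev inequality. We give a short, self-contained proof of
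this theorem, including its separate guarantees in total variation and
$\chi^2$-divergence. The main observation is that the transition kernel of the
exact-score algorithm, conjugated by $\sqrt p$, lies below a Gaussian convolution
kernel. Young's convolution inequality then bounds the discretization error, and
a telescoping sum bounds the score error. There is no bad set, no change of
measure and no stochastic calculus. The proof needs only a Poincar\'e inequality
and tolerates a larger score error. We also recover the corresponding theorem for
the reverse SDE.
\end{abstract}

\section{Introduction}

Score-based generative modeling (SGM) produces samples by running a diffusion
whose drift has been learned from data. Training controls the error of the drift
only on average under the target, while the sampler may visit places where that
average says little. Lee, Lu and Tan~\cite{LLT22} gave the first polynomial
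guarantees in this setting. Our aim is to prove their main theorem with as little
machinery as possible.

\subsection{Background}

\paragraph{General framework.}
Let $p=e^{-V}$ be a density on $\R^d$. Langevin Monte Carlo (LMC) alternates a
small step along the score $\nabla\ln p$ with the addition of Gaussian noise. In
SGM~\cite{SE19,SSK21}, the score is replaced by an estimate $s$ with small error
in $L^2(p)$. There are thus three errors to control: incomplete mixing,
discretization, and score estimation.

\paragraph{The theorem.}
The main result of~\cite{LLT22} is their Theorem~2.1, stated with constants as
their Theorem~B.1. It says that after a moderate time from a warm start, the law
of the sampler is within $\etv$ in total variation of a law whose
$\chi^2$-divergence from $p$ is at most $\echi^2$. The step size depends on
neither $\etv$ nor the warm start. Taking $s=\nabla\ln p$ and $\etv\to0$, we see
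that the theorem contains a $\chi^2$ guarantee for ordinary LMC. A proof at full
strength must therefore establish that guarantee too.

\subsection{Prior work and challenges for a short proof}

The proof in~\cite{LLT22} has two layers. The outer layer removes a bad set on
which the score error is large, couples the sampler to an auxiliary chain with
uniformly bounded error, and estimates the probability of hitting the bad set.
The inner layer proves $\chi^2$ convergence of the auxiliary chain by the method
of Chewi, Erdogdu, Li, Shen and Zhang~\cite{CEL21}. There the discretization
error is an expectation under a measure tilted by the unknown current density.
It is bounded using a moment inequality for $\nabla V$, the Donsker--Varadhan
principle, Gaussian concentration and the log-Sobolev inequality. These two papers
are the closest to ours.

Later work shortens parts of this analysis. Girsanov's theorem gives short proofs
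for reverse SDEs~\cite{CCL23} and for LMC initialized at data~\cite{KLV24}, and
\cite{RP25} gives an information-theoretic treatment of diffusion samplers. These
arguments conclude in KL divergence or total variation, with a discretization
error summed over the whole run, so they do not give the $\chi^2$ conclusion
above. In~\cite{DDJ24,JWY25} the sampler is compared directly with exact-score
Langevin sampling, as it is here, but the $\chi^2$ analysis still assumes a
log-Sobolev inequality. The warm start itself cannot be dropped~\cite{CCSW26}.

We keep the differential inequality along an interpolated step, which is due
to~\cite{VW19} and was used for $\chi^2$ in~\cite{EHZ22,CEL21}. We bound its
error term by the divergence at the \emph{beginning} of the step. This turns the
problem into bounding a fixed linear operator on $L^2$, which one pointwise
inequality does (Lemma~\ref{l:kernel}). It replaces all four tools of the inner
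layer. Conjugation by $\sqrt p$ is the classical ground-state
transform~\cite{BGL14}, and a similar cancellation occurs in the acceptance ratio
of the Metropolis-adjusted Langevin algorithm~\cite{RT96}. We have not seen it
used for the present purpose. The outer layer is replaced by the standard
telescoping identity for perturbed Markov chains (see, e.g.,~\cite{JMMD15}).

\subsection{Notation and organization}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the norm of
$L^r(dx)$, $\varphi_\tau$ for the density of $N(0,\tau I_d)$, and
$a\vee b=\max\{a,b\}$. A Markov kernel acts on densities by
$qQ(y)=\int q(x)Q(x,y)\,dx$. Recall that
\[
1+\chi^2(q\|p)=\|q/\sqrt p\|_2^2,\qquad \TV(q,p)\le\tfrac12\sqrt{\chi^2(q\|p)}.
\]
The log-Sobolev inequality with constant $C$ is
$\KL(q\|p)\le\frac C2\E_q|\nabla\ln(q/p)|^2$ for all $q$.

Section~\ref{s:lmc} states the main theorem and Section~\ref{s:rev} its analogue
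for the reverse SDE. Section~\ref{s:proof} contains the entire proof of the main
theorem. The appendix is needed only for the reverse SDE.

\section{Results for Langevin dynamics with an estimated score}\label{s:lmc}

The algorithm, with step size $h$ and independent $\xi_k\sim N(0,I_d)$, is
\begin{equation}\label{e:lmc}\tag{LMC-SE}
x_{(k+1)h}=x_{kh}+h\,s(x_{kh})+\sqrt{2h}\,\xi_k .
\end{equation}

\begin{asm}\label{a:p}
The density $p=e^{-V}$ satisfies the following for some $L,C\ge1$.
\begin{enumerate}
\item $V$ is continuously differentiable and $\nabla V$ is $L$-Lipschitz.
\item (Poincar\'e inequality) $\operatorname{Var}_p f\le C\,\E_p|\nabla f|^2$ for
all continuously differentiable $f\in L^2(p)$.
\end{enumerate}
\end{asm}

\begin{asm}\label{a:s}
The map $s:\R^d\to\R^d$ is measurable and $\E_p|s-\nabla\ln p|^2\le\ep^2$.
\end{asm}

A log-Sobolev inequality implies a Poincar\'e inequality with the same constant
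\cite[Proposition~5.1.3]{BGL14}. Hence the hypotheses of~\cite{LLT22} imply ours,
with $C$ equal to their $C_{\mathrm{LS}}$.

\begin{thm}[LMC with $L^2$ score error]\label{t:main}
Suppose that Assumptions~\ref{a:p} and~\ref{a:s} hold, $\chi^2(p_0\|p)\le K^2$,
and $0<h\le 1/(8dL^2C)$. For $T=Nh$, let $p_T$ be the law of~\eqref{e:lmc} after
$N$ steps from $p_0$, and let $\bar p_T$ be the corresponding law with
$\nabla\ln p$ in place of $s$. Then
\begin{align}
\chi^2(\bar p_T\|p)&\le e^{-T/(2C)}K^2+4dL^2Ch,\label{e:main-chi}\\
\TV(p_T,\bar p_T)&\le\frac{\ep\,(T+3CK)}{2\sqrt h}.\label{e:main-tv}
\end{align}
\end{thm}

Substituting the parameters of~\cite{LLT22} gives their theorem.

\begin{cor}[{\cite[Theorems 2.1 and B.1]{LLT22}}, with weaker hypotheses]
\label{c:llt}
Suppose that Assumptions~\ref{a:p} and~\ref{a:s} hold and
$\chi^2(p_0\|p)\le K^2$. Let $\etv,\echi\in(0,1)$, $A\ge8$, $C_T\ge1$, and
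\[
h=\frac{\echi^2}{AdL^2C},\qquad T_{\min}=4C\ln\frac{2K}{\echi^2},\qquad
\Lambda=\Bigl(C_T\ln\frac{2K}{\echi^2}\Bigr)\vee 2K .
\]
If $T=Nh\in[T_{\min},C_TT_{\min}]$ and
\begin{equation}\label{e:eps}
\ep\le\frac{\etv\,\echi}{3\sqrt{Ad}\,L\,C^{3/2}\Lambda},
\end{equation}
then $\TV(p_T,\bar p_T)\le\etv$ and $\chi^2(\bar p_T\|p)\le\echi^2$. When
$\echi=\etv$, it follows that $\TV(p_T,p)\le2\etv$.
\end{cor}

\begin{proof}
The two terms in~\eqref{e:main-chi} are at most $\echi^4/4$ and $\echi^2/2$.
Since $T+3CK\le6C\Lambda$, the right side of~\eqref{e:main-tv} is at most
$3C\Lambda\ep/\sqrt h\le\etv$.
\end{proof}

Theorem~B.1 of~\cite{LLT22} takes $A=2720$ and assumes
$\ep\le\etv\echi^3/(174080\sqrt5\,dL^2C^{5/2}\Lambda)$, which
implies~\eqref{e:eps}.

The bound~\eqref{e:main-chi} is also of interest for exact scores. If
$\ln K=\widetilde O(d)$, it gives $\chi^2$-divergence $\echi^2$ in
$\widetilde O(d^2L^2C^2/\echi^2)$ steps. Under a Poincar\'e inequality,
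\cite[Theorems~6 and~7]{CEL21} obtain $d^2$ for log-concave targets and $d^3$ in
general.

\section{Results for the reverse SDE with an estimated score}\label{s:rev}

In denoising diffusion probabilistic modeling (DDPM), the forward process is
$d\tilde x_t=-\frac12\tilde x_t\,dt+dw_t$ with $\tilde x_0\sim\pdata$. Denote its
law by $\tilde p_t$. The predictor algorithm starts from
$\ppr=\varphi_{1-e^{-T}}$ and takes $N=T/h$ steps
\begin{equation}\label{e:P}\tag{P}
z_{(k+1)h}=z_{kh}+h\bigl(\tfrac12z_{kh}+s(z_{kh},T-kh)\bigr)+\sqrt h\,\xi_k .
\end{equation}
Let $q_{kh}$ be the law of $z_{kh}$, and $\bar q_{kh}$ the corresponding law with
$\nabla\ln\tilde p_t$ in place of $s(\cdot,t)$.

\begin{thm}[Predictor with $L^2$ score error]\label{t:ddpm}
There is a universal $c>0$ with the following property. Let $\pdata$ satisfy a
log-Sobolev inequality with constant $C\ge1$, and put
$M=d\vee\E_{\pdata}|x|^2$. Suppose that for all $t\in[0,T]$ the score
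$\nabla\ln\tilde p_t$ is $L$-Lipschitz, where $L\ge1$, and
$\E_{\tilde p_t}|s(\cdot,t)-\nabla\ln\tilde p_t|^2\le\ep^2$. If $0<\echi<1$,
\[
h\le\frac{c\,\echi^2}{ML^2C}\qquad\text{and}\qquad
T\ge\ln(1+M)\vee 8C\ln\frac4{\echi^2},
\]
then $\chi^2(\bar q_T\|\pdata)\le\echi^2$ and
$\TV(q_T,\bar q_T)\le\ep T/\sqrt h$.
\end{thm}

With $\echi=\etv\le\frac12$, we get $\TV(q_T,\pdata)\le\etv$ whenever
$\ep\le\etv\sqrt h/(2T)$. This contains \cite[Theorem~3.1]{LLT22}. That theorem
assumes $M=O(d)$ and an $L_s$-Lipschitz estimate, uses the admissible parameters
\[
h=\Theta\Bigl(\frac{\etv^2}{C(C+d)(L\vee L_s)^2}\Bigr),\qquad
T=\Theta\Bigl(\ln(Cd)\vee C\ln\frac1{\etv}\Bigr),
\]
and imposes the stronger condition $\ep=O\bigl(\etv^2h/(C^{3/2}T)\bigr)$.

\section{Theoretical framework and proof of the main theorem}\label{s:proof}

We first show that the score error only has to be measured along the exact-score
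chain.

\begin{lem}[Changing one step at a time]\label{l:tel}
Let $\mu_k$ and $\hat\mu_k$ be the laws of two Markov chains with
$\mu_0=\hat\mu_0$ and kernels $P_k(x,\cdot)=N(g_k(x),\sigma^2I_d)$ and
$\hat P_k(x,\cdot)=N(\hat g_k(x),\sigma^2I_d)$. If $\pi_k$ are positive
probability densities with $\E_{\pi_k}|\hat g_k-g_k|^2\le\delta^2$, then
\[
\TV(\hat\mu_N,\mu_N)\le\frac{\delta}{\sigma\sqrt{2\pi}}
\sum_{k=0}^{N-1}\sqrt{1+\chi^2(\mu_k\|\pi_k)} .
\]
\end{lem}

\begin{proof}
We have
$\hat\mu_N-\mu_N=\sum_{k<N}\mu_k(\hat P_k-P_k)\hat P_{k+1}\cdots\hat P_{N-1}$.
Markov kernels do not increase total variation, and
$\TV(N(a,\sigma^2I_d),N(b,\sigma^2I_d))\le|a-b|/(\sigma\sqrt{2\pi})$. So the
$k$th term contributes at most $\E_{\mu_k}|\hat g_k-g_k|/(\sigma\sqrt{2\pi})$.
Now apply Cauchy--Schwarz in $L^2(\pi_k)$.
\end{proof}

It remains to analyze exact-score LMC under Assumption~\ref{a:p}. Its kernel for
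step size $t$ is
\[
Q_t(x,y)=(4\pi t)^{-d/2}\exp\Bigl(-\frac{|y-x+t\nabla V(x)|^2}{4t}\Bigr).
\]

\begin{lem}[Gaussian kernel bound]\label{l:kernel}
Let $0<t\le1/(4dL)$ and $G_t(z)=(4\pi t)^{-d/2}e^{-(1-Lt)|z|^2/(4t)}$. Then
\[
Q_t(x,y)\sqrt{\frac{p(x)}{p(y)}}\le G_t(y-x),\qquad
\int G_t=(1-Lt)^{-d/2},\qquad \int|z|\,G_t(z)\,dz\le2\sqrt{dt}.
\]
\end{lem}

\begin{proof}
With $z=y-x$, the exponent on the left side of the first inequality is
\[
-\frac{|z|^2}{4t}-\frac t4|\nabla V(x)|^2
+\frac12\bigl(V(y)-V(x)-\langle\nabla V(x),z\rangle\bigr)
\le-\frac{|z|^2}{4t}+\frac L4|z|^2 .
\]
Next, $G_t=(1-Lt)^{-d/2}\varphi_{2t/(1-Lt)}$. This gives $\int G_t$, and also
$(\int|z|G_t)^2\le2dt(1-Lt)^{-d-1}\le4dt$, because
$(1-Lt)^{d+1}\ge1-(d+1)Lt\ge\frac12$.
\end{proof}

\begin{lem}[One step of LMC]\label{l:step}
If $0<h\le1/(8dL^2C)$ and $\chi^2(q\|p)<\infty$, then
\[
\chi^2(qQ_h\|p)\le\Bigl(1-\frac h{2C}\Bigr)\chi^2(q\|p)+2dL^2h^2 .
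\]
\end{lem}

\begin{proof}
We may assume that $q$ has compact support: otherwise condition $q$ on growing
balls and use Fatou's lemma. For $0<t\le h$ put $q_t=qQ_t$, $f_t=q_t/p$ and
$F(t)=\chi^2(q_t\|p)$, and let $F_0=\chi^2(q\|p)$. The Gaussian $Q_t(x,\cdot)$
solves $\partial_tQ_t=\nabla_y\cdot(\nabla_yQ_t+Q_t\nabla V(x))$, and
$p\nabla f_t=\nabla q_t+q_t\nabla V$. Therefore
\[
\partial_tq_t=\nabla\cdot(p\nabla f_t+J_t),\qquad
J_t(y)=\int\bigl(\nabla V(x)-\nabla V(y)\bigr)Q_t(x,y)\,q(x)\,dx .
\]
Integration by parts and the Poincar\'e inequality give
\begin{equation}\label{e:diff}
F'(t)=-2\int|\nabla f_t|^2p-2\int\langle\nabla f_t,J_t\rangle
\le-\int|\nabla f_t|^2p+\int\frac{|J_t|^2}p
\le-\frac{F(t)}C+\int\frac{|J_t|^2}p .
\end{equation}
To justify this calculation, note that $q_t$, its derivatives and $J_t$ are at
most $e^{-|y|^2/(4t)+O(1+|y|)}$, locally uniformly in $t>0$, while
$1/p\le e^{L|y|^2/2+O(1+|y|)}$ and $\nabla V$ grows at most linearly. As
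$Lt\le\frac18$, all the integrands have Gaussian tails.

Let $u=q/\sqrt p$, so that $\|u\|_2^2=1+F_0$. By Lemma~\ref{l:kernel} and the
Lipschitz bound on $\nabla V$, we have pointwise
\[
\frac{q_t}{\sqrt p}\le u*G_t,\qquad
\frac{|J_t|}{\sqrt p}\le L\,u*\bigl(|\cdot|\,G_t\bigr).
\]
Young's inequality $\|u*g\|_2\le\|u\|_2\|g\|_1$ turns these into
\[
1+F(t)\le(1-Lt)^{-d}(1+F_0),\qquad\int\frac{|J_t|^2}p\le4dL^2t\,(1+F_0).
\]
The first bound gives $\limsup_{t\downarrow0}F(t)\le F_0$. Inserting the second
in~\eqref{e:diff} and integrating, we obtain
\[
F(h)\le e^{-h/C}F_0+2dL^2h^2(1+F_0).
\]
Finally, $r=h/C\le\frac18$ satisfies $2dL^2h^2\le r/4$ and
$e^{-r}+r/4\le1-r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Iterating Lemma~\ref{l:step} gives
\[
\chi^2(\bar p_{kh}\|p)\le\Bigl(1-\frac h{2C}\Bigr)^kK^2+4dL^2Ch,
\]
which proves~\eqref{e:main-chi}. It also shows that
$\sqrt{1+\chi^2(\bar p_{kh}\|p)}\le\sqrt{3/2}+K(1-\frac h{4C})^k$.
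Lemma~\ref{l:tel} with $\pi_k=p$, $\sigma^2=2h$ and $\delta=h\ep$ now yields
\[
\TV(p_T,\bar p_T)\le\frac{h\ep}{2\sqrt{\pi h}}
\Bigl(\sqrt{3/2}\,N+\frac{4CK}h\Bigr)\le\frac{\ep\,(T+3CK)}{2\sqrt h}.
\qedhere
\]
\end{proof}

\section{Conclusion}

The convergence of LMC with an $L^2$-accurate score follows from a pointwise
bound on its kernel, Young's inequality and a telescoping sum. The functional
inequality is used once, to make the chain mix. We have not revisited annealed
LMC, which~\cite{LLT22} analyze by applying their main theorem at each noise
level. Two questions arise from the argument.

\paragraph{Other R\'enyi orders.}
The power $\frac12$ in Lemma~\ref{l:kernel} is exactly what cancels the linear
term, and it corresponds to order $2$. Is there an equally short argument for
higher orders?

\paragraph{Reverse SDEs under a Poincar\'e inequality.}
The proof of Theorem~\ref{t:ddpm} needs more than a Poincar\'e inequality only
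in~\eqref{e:iii}, which controls the linear part of the drift. Can this step be
avoided?

\appendix
\section{Analysis for the reverse SDE}

We prove Theorem~\ref{t:ddpm}. By Lemma~\ref{l:tel}, we again need only study the
exact-score chain. The target now moves, and we bound the discretization error by
integration by parts. Below, $\lesssim$ hides universal constants. We repeatedly
use that $r^2\le A^2+Br$ implies $r\le A+B$ for $A,B\ge0$.

We use two classical facts.
\begin{itemize}
\item Log-Sobolev constants are subadditive under convolution and are multiplied
by $\lambda^2$ under dilation by $\lambda$~\cite{BGL14}. So each $\tilde p_t$ has
constant at most $e^{-t}C+1-e^{-t}\le C$.
\item A log-Sobolev inequality for $\pi$ with constant $C$ implies
$W_2^2(\mu,\pi)\le2C\KL(\mu\|\pi)$~\cite{OV00,BGL14}, and hence
$W_2^2(\mu,\pi)\le C^2\,\E_\mu|\nabla\ln(\mu/\pi)|^2$.
\end{itemize}
Note also that $\E_{\tilde p_t}|x|^2=e^{-t}\E_{\pdata}|x|^2+(1-e^{-t})d\le M$.

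Fix $k<N$. For $0\le t\le h$ write
\[
\pi_t=\tilde p_{T-kh-t}=e^{-V_t},\qquad b_t(y)=\tfrac12y-\nabla V_t(y),\qquad
R_t(y)=\sqrt{td}+t|\nabla V_t(y)|+t|y| .
\]
The drift $b_t$ is $2L$-Lipschitz, and the forward Fokker--Planck equation reads
$\partial_t\pi_t=\nabla\cdot(\frac12\nabla\pi_t-b_t\pi_t)$. We take
$c\le\frac14$, so that $Lh\le\frac14$.

\subsection{Change of the score during a step}

The next estimate is a version of \cite[Lemmas~C.11 and~C.12]{LLT22}. We give a
direct proof.

\begin{lem}\label{l:move}
For $0<t<h$ and all $y$, we have $|b_0(y)-b_t(y)|\lesssim LR_t(y)$.
\end{lem}

\begin{proof}
Put $\alpha=e^{t/2}\le1+t$, $\tau=e^t-1\le2t$ and $v=\alpha y$. Then
$\pi_0(y)=\alpha^d(\pi_t*\varphi_\tau)(v)$. Hence
$\nabla V_0(y)=\alpha\,\E\nabla V_t(W)$, where $W$ has density proportional to
$\pi_t(w)\varphi_\tau(w-v)$. Let $r^2=\E|W-v|^2$. Integration by parts and
$L\tau\le\frac12$ give
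\[
d=\E\Bigl\langle W-v,\ \nabla V_t(W)+\frac{W-v}\tau\Bigr\rangle
\ge\frac{r^2}{2\tau}-r|\nabla V_t(v)| .
\]
So $r\le\sqrt{2\tau d}+2\tau|\nabla V_t(v)|\lesssim R_t(y)$, because
$|\nabla V_t(v)|\le|\nabla V_t(y)|+Lt|y|$. Consequently
\[
|\nabla V_0(y)-\nabla V_t(y)|\le\alpha L(r+t|y|)+t|\nabla V_t(y)|
\lesssim LR_t(y).\qedhere
\]
\end{proof}

\subsection{Differential inequality}

\begin{lem}\label{l:pstep}
Let $X\sim\rho_0$ with $\chi^2(\rho_0\|\pi_0)<\infty$, let $\xi\sim N(0,I_d)$ be
independent of $X$, and let $\rho_t$ be the law of $Y=X+tb_0(X)+\sqrt t\,\xi$. If
$c$ is small enough, then for a universal constant $c_1$,
\[
\chi^2(\rho_h\|\pi_h)\le e^{-h/(8C)}\chi^2(\rho_0\|\pi_0)+c_1ML^2h^2 .
\]
\end{lem}

\begin{proof}
As in Lemma~\ref{l:step}, we may assume that $\rho_0$ has compact support. For
$0<t<h$ both $\rho_t$ and $\pi_t$ are smooth, and $\partial_t\ln\pi_t$ grows at
most quadratically by the Fokker--Planck equation. So the integrands below again
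have Gaussian tails. Put
\[
f=\rho_t/\pi_t,\quad F(t)=\chi^2(\rho_t\|\pi_t),\quad a^2=\E f(Y)=1+F(t),\quad
\cE=\int|\nabla f|^2\pi_t,\quad D=b_0(X)-b_t(Y).
\]
For a random vector $Z$ let $\|Z\|_f^2=\E[|Z|^2f(Y)]$. By Cauchy--Schwarz,
$\E\langle Z,\nabla f(Y)\rangle\le\|Z\|_f\sqrt\cE$. Since
$\partial_t\rho_t=\nabla\cdot(\frac12\nabla\rho_t-b_t\rho_t
-\rho_t\,\E[D\mid Y=\cdot\,])$, we get
\begin{equation}\label{e:pdiff}
F'=\int(2f\,\partial_t\rho_t-f^2\,\partial_t\pi_t)
=-\cE+2\,\E\langle D,\nabla f(Y)\rangle\le-\tfrac12\cE+2\|D\|_f^2 .
\end{equation}
We have $|D|\le2L|Y-X|+|b_0(Y)-b_t(Y)|$ and $Y-X=tD+tb_t(Y)+\sqrt t\,\xi$. Using
$2Lt\le\frac12$ and Lemma~\ref{l:move}, we find
\begin{equation}\label{e:D}
|D|\lesssim L\bigl(\sqrt t\,|\xi|+\sqrt{td}+t|\nabla V_t(Y)|+t|Y|\bigr).
\end{equation}

Integrating by parts against the law of $\xi$ and against $\pi_t$, respectively,
gives
\begin{align*}
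\|\xi\|_f^2&=da^2+\sqrt t\,\E\langle\xi,\nabla f(Y)\rangle,\\
\|\nabla V_t(Y)\|_f^2&=\E[\Delta V_t(Y)f(Y)]
+2\,\E\langle\nabla V_t(Y),\nabla f(Y)\rangle .
\end{align*}
(The second identity underlies \cite[Lemma~16]{CEL21}.) As $\Delta V_t\le dL$, it
follows that
\begin{equation}\label{e:i-ii}
\|\xi\|_f\le a\sqrt d+\sqrt{t\cE},\qquad
\|\nabla V_t(Y)\|_f\le a\sqrt{dL}+2\sqrt\cE .
\end{equation}
The density $\mu=f^2\pi_t/a^2$ has $\E_\mu|\nabla\ln(\mu/\pi_t)|^2=4\cE/a^2$, so
\begin{equation}\label{e:iii}
\|Y\|_f=a\,(\E_\mu|y|^2)^{1/2}\le a\bigl(\sqrt M+W_2(\mu,\pi_t)\bigr)
\le a\sqrt M+2C\sqrt\cE .
\end{equation}
Together, \eqref{e:D}--\eqref{e:iii} give
$\|D\|_f^2\lesssim ML^2h(1+F)+(LhC)^2\cE$. Here $LhC\le c$ and $ML^2h\le c/C$,
and $\cE\ge F/C$ by the Poincar\'e inequality. For small $c$,
\eqref{e:pdiff} therefore becomes
\[
F'(t)\le-\frac{F(t)}{8C}+c_1ML^2h,\qquad0<t<h .
\]

The lemma follows by integration once we check the endpoints. Fatou's lemma gives
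$F(h)\le\liminf_{t\uparrow h}F(t)$. For the other endpoint, there is $B<\infty$
such that for all $x$ in the support of $\rho_0$, all $z$ and all $t\le h/2$,
\[
\varphi_t(z-tb_0(x))\sqrt{\pi_t(x)/\pi_t(x+z)}
\le\varphi_t(z)\,e^{B|z|+L|z|^2/4}.
\]
As $t\downarrow0$, the integral of the right side tends to $1$, and
$\|\rho_0/\sqrt{\pi_t}\|_2\to\|\rho_0/\sqrt{\pi_0}\|_2$. Young's inequality thus
gives $\limsup_{t\downarrow0}F(t)\le F(0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:ddpm}}

Let $\sigma^2=1-e^{-T}$ and $Z=e^{-T/2}\tilde x_0$. By Jensen's inequality,
\[
\tilde p_T(x)=\E\,\varphi_{\sigma^2}(x-Z)\ge\varphi_{\sigma^2}(x)
\exp\Bigl(\frac{2\langle x,\E Z\rangle-\E|Z|^2}{2\sigma^2}\Bigr).
\]
Since $T\ge\ln(1+M)$, the prior is a warm start:
\[
1+\chi^2(\ppr\|\tilde p_T)\le\exp\Bigl(\frac{|\E Z|^2+\E|Z|^2}{2\sigma^2}\Bigr)
\le\exp\Bigl(\frac M{e^T-1}\Bigr)\le3 .
\]
Iterating Lemma~\ref{l:pstep}, and decreasing $c$ if necessary, we obtain
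\[
\chi^2(\bar q_{kh}\|\tilde p_{T-kh})\le2e^{-kh/(8C)}+9c_1ML^2Ch
\le2e^{-kh/(8C)}+\tfrac12\echi^2 .
\]
This is at most $\echi^2$ for $k=N$, and at most $3$ for every $k$. Apply
Lemma~\ref{l:tel} with reference densities $\tilde p_{T-kh}$, noise variance $h$
and $\delta=h\ep$. It gives
$\TV(q_T,\bar q_T)\le2Nh\ep/\sqrt{2\pi h}\le\ep T/\sqrt h$.\qed

\end{document}
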